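\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\cA{\mathcal{A}}
\def\cI{\mathcal{I}}
\def\bE{\mathbb{E}}
\def\bN{\mathbb{N}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\one{\mathbf{1}}
\def\db{\overleftarrow{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Trajectory Fitting for SPDEs Observed Through Their Energy:\\ Identifiability and Efficiency}
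\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\noindent\begin{tabular}{l p{345pt}}
\hline\\[-.4em]
\textsc{Abstract:} & We ask whether the drift/viscosity coefficient $\theta$ of a linear parabolic SPDE driven by space-time white noise can be recovered in finite time from one scalar trajectory, the energy $\|u(t)\|^2$. For diagonalizable equations with finite energy we give a complete answer. The laws of the energy for different values of $\theta$ are singular or equivalent according to the divergence or convergence of an explicit double series in the eigenvalues. The one-dimensional heat equation is critical, and is identifiable. In every identifiable case we prove that the sampled energy, whose likelihood has no closed form, is locally asymptotically mixed normal, and we construct a trajectory fitting estimator that is asymptotically efficient. For the heat equation the optimal rate from $n$ samples is $(\log n)^{-1/2}$.\\[.5em]
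\textsc{Keywords:} & stochastic partial differential equations, trajectory fitting estimator, energy, singularity of measures, local asymptotic mixed normality\\
\textsc{MSC2020:} & 60H15, 62M05, 60G30, 62F12\\[.6em]
\hline
\end{tabular}}

\section{Introduction}

This paper deals with the estimation of the drift/viscosity coefficient $\theta$ in the parabolic stochastic partial differential equation (SPDE)
\begin{equation}\label{eq:spde}
du(t)+(\theta\cA_1+\cA_0)u(t)\,dt=\sigma\,dW(t),
\end{equation}
by an observer who has no spatial resolution, and who records only the energy $Y(t)=\|u(t)\|_H^2$ on a finite interval $[0,T]$. Inference for SPDEs in finite time rests on the theorem of Huebner and Rozovskii \cite{HR95}. If $\nu_k$ and $\mu_k$ are the eigenvalues of $\cA_1$ and $\theta\cA_1+\cA_0$, then the laws of the full solution for different values of $\theta$ are singular exactly when $\sum_k\nu_k^2/\mu_k=\infty$. The established methods reach this singularity by resolving small spatial scales, through many Fourier modes (see the surveys \cite{Lot09,Cia18}), point values \cite{PT07}, or shrinking local averages \cite{AR21}. Cialenco, Gong and Huang \cite{CGH18} brought the trajectory fitting estimator (TFE) of Kutoyants \cite{Kut04} into the spectral approach. Their estimator fits the modal energies $u_k^2(t)$, $k\le N$, to artificial trajectories, and they motivate it by problems in which the likelihood cannot be computed. Their construction raises a basic question: how much of the singularity survives if the modal energies are added up before they are recorded? The sum is neither Gaussian nor Markov, and its likelihood has no closed form.

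We show that the laws of the energy are mutually singular if
\begin{equation}\label{eq:S}
\sum_{k,l=1}^\infty\frac{\nu_k\nu_l}{(\mu_k+\mu_l)^3}=\infty,
\end{equation}
and that they are equivalent otherwise. For powers of the Laplacian in dimension $d$, the Huebner--Rozovskii condition $\ord\cA_1\ge\frac12(\ord(\theta\cA_1+\cA_0)-d)$ is thus replaced by
\[
\ord\cA_1\ \ge\ \tfrac32\ord(\theta\cA_1+\cA_0)-d ,
\]
and the one-dimensional heat equation is a case of equality. Whenever \eqref{eq:S} holds, we prove that the model given by $n$ equidistant samples of $Y$ is locally asymptotically mixed normal (LAMN), and that a TFE attains both the optimal rate and the optimal variance. No Weyl law, or any other regularity of the spectrum, is required.

To our knowledge, neither the dichotomy nor an information bound was known for such observations. The closest results concern the sum of a Brownian motion and an independent fractional Brownian motion. Cheridito \cite{Che01} proved that it is equivalent to a Brownian motion when the Hurst index exceeds $3/4$. Chong, Delerue and Mies \cite{CDM} obtained rate-optimal estimators for mixed semimartingales from lagged products of increments, and Cai, Shang, Xiao and Zhang \cite{CSXZ} treated the Gaussian model at the index $3/4$. The covariance of $Y$ resembles that of such a mixture, and this predicts \eqref{eq:S}. However, the lower bounds in those works concern Gaussian models. Here one has to show that no statistic of $Y$, however nonlinear, does better than the covariance suggests.

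We do this by moving the score of each fast Fourier mode onto the radial part of a few slow modes. The tool is a pair of random rotations that preserve the energy, one adapted forward in time and the other backward. The argument uses Bismut's integration by parts \cite{Bis81}, the invariance of Wiener measure under adapted rotations (cf.\ \cite{Dri92}), and the idea, familiar from Stam's inequality \cite{Sta59}, of computing the score of a sum on one of its summands.

Section~\ref{sec:setup} describes the model and constructs the TFE. Section~\ref{sec:main} contains the main results: consistency and asymptotic mixed normality (Theorem~\ref{thm:clt}), the dichotomy (Theorem~\ref{thm:dich}), and efficiency (Theorem~\ref{thm:lamn}). It ends with complements on nonlinear terms and colored noise. Examples are given in Section~\ref{sec:ex}, and the technical proofs are collected in the Appendix.

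\section{Setup of the problem and some auxiliary results}\label{sec:setup}

Let $H$ be a separable Hilbert space and $\Theta=[\theta_-,\theta_+]$. The constant $\sigma>0$ is known, and after dividing $u$ by $\sigma$ we take $\sigma=1$. We assume that:
\begin{enumerate}[(i)]
\item $\cA_0$ and $\cA_1$ have a common orthonormal basis of eigenfunctions $\{h_k\}_{k\in\bN}$, with eigenvalues $\rho_k$ and $\nu_k$. The noise is $W=\sum_kh_kw_k$, with independent two-sided standard Brownian motions $w_k$.
\item With $\mu_k(\theta):=\theta\nu_k+\rho_k$ and $\mu_k:=\mu_k(\theta_-)$, we have $\mu_k>0$ and $0\le\nu_k\le c_0\mu_k$.
\item The energy is finite: $\sum_k1/\mu_k<\infty$.
\end{enumerate}
Thus $\mu_k\le\mu_k(\theta)\le C\mu_k$ on $\Theta$. Here and below, $C$ is a constant that may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. We work with the stationary solution, so that
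\begin{equation}\label{eq:modes}
u_k(t)=\int_{-\infty}^te^{-\mu_k(\theta)(t-s)}\,dw_k(s),\qquad Y(t)=\sum_{k=1}^\infty u_k^2(t).
\end{equation}
Other initial data are treated in Corollary~\ref{cor:nonlin}. In the proofs each mode may have its own parameter. For $\vartheta\in\Theta^\bN$, we write $\bP_\vartheta$ for the model in which $u_k$ has rate $\mu_k(\vartheta_k)$, and we identify $\theta\in\Theta$ with a constant sequence. All constants are uniform in $\vartheta$. Put
\[
L_\vartheta(t):=\sum_ke^{-2\mu_k(\vartheta_k)|t|},\qquad K_\vartheta(t):=\sum_k\nu_k|t|e^{-2\mu_k(\vartheta_k)|t|},
\]
so that $\partial_\theta L_\theta=-2K_\theta$. A superscript $F\subset\bN$ restricts these sums to $k\in F$.

Let $B$ be the Brownian motion given by $dB=Y^{-1/2}\sum_ku_k\,dw_k$. For bounded, piecewise smooth $\phi$ with compact support, It\^o's formula gives $\int\phi\,dY=M(\phi)+D(\phi)$, where
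\begin{gather}
M(\phi):=2\int\phi\sqrt Y\,dB,\qquad D(\phi):=\sum_k\int\phi\,\big(1-2\mu_k(\vartheta_k)u_k^2\big)\,dt,\notag\\
\Var M(\phi)=4\,\bE Y(0)\int\phi^2,\qquad \Var D(\phi)=2\iint\phi(s)\phi(t)L_\vartheta(t-s)\,ds\,dt\le C\int\phi^2.\label{eq:varMD}
\end{gather}
The increments of $Y$ belong to the second Wiener chaos, and $Y(t)$ dominates a multiple of a $\chi^2$ variable with any prescribed number of degrees of freedom. Hence, for every $p<\infty$,
\begin{equation}\label{eq:mom}
\|Y(t)\|_p+\|1/Y(t)\|_p\le C_p,\qquad\|Y(t)-Y(s)\|_p\le C_p|t-s|^{1/2}.
\end{equation}
We use the continuous version of $Y$.

Let $\delta=T/n$ and $t_i=i\delta$, $i\in\bZ$, and write $\Delta_iY=Y(t_i)-Y(t_{i-1})$. For an even integrable function $f$, let $\bar f_{ij}$ be the average of $f(t-s)$ over $(t_{i-1},t_i]\times(t_{j-1},t_j]$. An array $\kappa=(\kappa_{ij})$ is identified with the step function $\kappa(s,t)$ that takes these values on these squares. Finally, set
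\begin{gather*}
p_k:=\frac{\nu_k}{\mu_k^2},\qquad \tau(x):=\sum_{\mu_k>x}p_k,\qquad\tau_0(x):=\sum_{\mu_k>x}\frac1{\mu_k},\qquad K^*(t):=\sum_kp_k\mu_ke^{-\mu_k|t|},\\
\cI_n(\theta):=\frac{\delta^2}2\sum_{i,j=1}^n\bar K_{\theta,ij}^2,\qquad R_n:=\int_0^n\tau^2(x)\tau_0(x)\,dx .
\end{gather*}
Note that $\sum_kp_k<\infty$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:ker}
We have $0\le K_\vartheta\le K^*$ and $-CK^*\le\partial_\theta K_\theta\le0$. Moreover,
\begin{gather}
\delta\sum_{j\in\bZ}\bar K^*_{0j}\le C,\qquad\delta\sum_{j\in\bZ}(\bar K^*_{0j})^2\le C\int_0^n\tau^2,\qquad\delta^2\sum_{j\in\bZ}|j|(\bar K^*_{0j})^2\le C,\label{eq:rows}\\
\delta^3\sum_{i,j,l=1}^n\bar K^*_{ij}\bar L_{\vartheta,jl}\bar K^*_{li}\le CR_n,\qquad\int_\bR(K^F_\vartheta)^2\le2\sum_{k,l\in F}p_kp_l(\mu_k\wedge\mu_l).\label{eq:trace}
\end{gather}
Condition \eqref{eq:S} holds if and only if $\int_0^\infty\tau^2=\sum_{k,l}p_kp_l(\mu_k\wedge\mu_l)=\infty$. In that case $\cI_n(\theta)\asymp\int_0^n\tau^2$ as $n\to\infty$, uniformly in $\theta\in\Theta$.
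\end{lemma}

\subsection{Trajectory Fitting Estimators}

Summing the artificial trajectories of \cite{CGH18} over all modes produces the dissipation $\sum_k\mu_k(\theta)u_k^2$, which is unobserved and infinite. We fit the products of increments of the energy instead. Since $\Cov(u_k^2(0),u_k^2(t))=e^{-2\mu|t|}/(2\mu^2)$ with $\mu=\mu_k(\vartheta_k)$, the product $\Delta_iY\Delta_jY$ has the same mean under $\bP_\vartheta$ as the artificial trajectory
\[
V_{ij}(\vartheta):=4\delta\,Y(t_{i-1})\one_{i=j}-2\delta^2\bar L_{\vartheta,ij}.
\]

Assume \eqref{eq:S}. As $\tau_0(x)\to0$, we can choose integers $J=J_n$, not depending on $\theta$, such that
\begin{equation}\label{eq:J}
J_n\to\infty,\qquad J_n(1+R_n)=o\Big(\int_0^n\tau^2\Big).
\end{equation}
In particular $J\delta\to0$. Let $s_b=(b-1)\lfloor n/J\rfloor\delta$, and form the blocks $U_b=(s_b,s_{b+1}]$, $b=1,\dots,J$. We write $i\in U_b$ for $t_i\in U_b$. The TFE based on $Y(t_0),\dots,Y(t_n)$ is any measurable choice of
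\begin{equation}\label{eq:tfe}
\widetilde\theta_n\in\argmin_{\theta\in\Theta}\sum_{b=1}^{J}\frac1{Y^2(s_b)}\sum_{i,j\in U_b}\big(\Delta_iY\Delta_jY-V_{ij}(\theta)\big)^2 .
\end{equation}
The derivative of this contrast is $-64\delta^2\Psi_n(\bar K_\theta,\theta)$, where
\[
\Psi_n(\kappa,\vartheta):=\frac18\sum_{b=1}^J\frac1{Y^2(s_b)}\sum_{i,j\in U_b}\kappa_{ij}\big(\Delta_iY\Delta_jY-V_{ij}(\vartheta)\big).
\]

\section{Main results}\label{sec:main}

From now on $\theta$ is the true parameter and $\cI_n=\cI_n(\theta)$. Whenever \eqref{eq:S} is assumed, so is \eqref{eq:J}. We first state three technical results, whose proofs are in the Appendix.

Let $m$ be a large integer; in particular $\mu_k\ge1$ for $k>m$. Let $r=(u_1^2+\dots+u_m^2)^{1/2}$. Then $r>0$, and for a Brownian motion $B^m$,
\begin{equation}\label{eq:r}
dr=\beta\,dt+dB^m,\qquad\beta=\frac1r\Big(\frac{m-1}2-\sum_{k\le m}\mu_k(\vartheta_k)u_k^2\Big),\qquad d\langle B,B^m\rangle=\frac r{\sqrt Y}\,dt .
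\end{equation}
For a continuous semimartingale $N$, put $\xi_b(\kappa,N):=\int_{U_b}\int_{s_b}^t\kappa(s,t)\,dN_s\,dN_t$, and define
\[
\Xi_n(\kappa):=\sum_{b=1}^J\frac{\xi_b(\kappa,B)}{Y(s_b)},\qquad\Xi_n^m(\kappa):=\sum_{b=1}^J\frac{\xi_b(\kappa,r)}{r^2(s_b)} .
\]

\begin{proposition}\label{prop:exp}
Assume \eqref{eq:S}. Uniformly in $\vartheta$, and in arrays $\kappa_{ij}$ that depend only on $|i-j|$ and satisfy $|\kappa|\le\bar K^*$,
\begin{gather*}
\bE_\vartheta\,\Xi_n^2(\kappa)\le C\cI_n,\qquad\bE_\vartheta|\Psi_n(\kappa,\vartheta)-\Xi_n(\kappa)|=o(\cI_n^{1/2}),\\
\bE_\vartheta|\Xi_n^m(\kappa)-\Xi_n(\kappa)|\le(\varepsilon_m+o(1))\,\cI_n^{1/2},
\end{gather*}
as $n\to\infty$, where $\varepsilon_m\to0$ as $m\to\infty$.
\end{proposition}

The other two results concern an \emph{auxiliary model} $\bP^\circ_\vartheta$, which depends on $c\in(0,1)$. In it the modes $u_k$, $k>m$, are as before, and $Y=r^2+\sum_{k>m}u_k^2$. The process $r$, however, is an independent Brownian motion on $[-T,2T]$, with $r(-T)$ uniform on $[0,2/c)$. Let $\Omega_c\subset C[-T,2T]$ be the open set of paths with values in $(c,1/c)$. A \emph{weight} is a bounded Lipschitz function $\Lambda\ge0$ on $C[-T,2T]$ that vanishes outside $\Omega_c$. We abbreviate $\Lambda(r)$ to $\Lambda$.

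By \eqref{eq:r} and \cite[Theorem 7.4]{LS01}, the true law of $r$ is absolutely continuous with respect to that of a Brownian motion with the same initial law, and this initial law has a density. Taking $c$ small and discarding the paths on which the Radon--Nikodym derivative is large, we obtain the following link between the two models.
\begin{itemize}
\item[(A)] Fix $m$, $\vartheta_1,\dots,\vartheta_m$ and $\varepsilon>0$. There are $c$, a set of paths $E\subset\Omega_c$ with $\bP_\vartheta(r\in E)\ge1-\varepsilon$, and a bounded function $\Lambda_1$, such that the true law of $r$ restricted to $E$ has density $\Lambda_1$ with respect to the auxiliary law. Since $\Omega_c$ is open, $\Lambda_1$ is an $L^2(\bP^\circ)$ limit of weights.
\end{itemize}
Fix a smooth $2/c$-periodic function $\psi$ with $\psi(x)=1/x$ on $[c,1/c]$. For $\eta\in(0,T/4)$, fix a smooth $\chi:\bR\to[0,1]$ that equals $1$ on $[-\eta,T]$ and vanishes outside $[-2\eta,T+\eta]$. Put
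\[
g_t:=\chi(t)\psi^2(r_t),\qquad X(f):=\int_{-T}^{2T}\int_{-T}^tf(t-s)\,g_s\,dr_s\,dr_t .
\]
The next result is the key step. It says that, when tested against any function of the energy, the score of the modes $k>m$ can be replaced by a functional of $r$ alone.

\begin{proposition}\label{prop:key}
Let $\Lambda$ be a weight. For every finite $F\subset\{k>m\}$ and every Borel function $G$ on $C[0,T]$ with $|G|\le1$,
\[
\Big|\sum_{k\in F}\partial_{\vartheta_k}\bE^\circ_\vartheta[\Lambda G(Y)]-\bE^\circ_\vartheta\big[\Lambda G(Y)X(K_\vartheta^F)\big]\Big|\le C\sum_{k\in F}p_k\log(2+\mu_k)+C\Big(\sum_{k\in F}p_k\Big)^{1/2},
\]
where $C$ does not depend on $F$, $G$ or $\vartheta$.
\end{proposition}

\begin{proposition}\label{prop:disc}
Assume \eqref{eq:S}, and let $\Lambda$ be a weight. Uniformly in $\theta'\in\Theta$ and in smooth, compactly supported functions $G=G(Y(t_0),\dots,Y(t_n))$ with $|G|\le1$,
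\[
\partial_{\theta'}\bE^\circ_{\theta'}[\Lambda G]=\bE^\circ_{\theta'}\big[\Lambda G\,\Xi_n^m(\bar K_{\theta'})\big]+o(\cI_n^{1/2}).
\]
\end{proposition}

\subsection{The Consistency and Asymptotic Mixed Normality of TFE}

Define
\[
\Gamma_n(x,y):=\frac{\delta^2}{2\cI_n}\sum_{b=1}^J\frac1{Y^2(s_b)}\sum_{i,j\in U_b}\bar K_{x,ij}\bar K_{y,ij},\qquad\Gamma:=\frac1T\int_0^T\frac{dt}{Y^2(t)},
\]
and let $\Gamma_n:=\Gamma_n(\theta,\theta)$ and $\zeta_n:=\cI_n^{-1/2}\Psi_n(\bar K_\theta,\theta)$. Both $\Gamma_n$ and $\zeta_n$ are smooth functions of the sample on $(0,\infty)^{n+1}$. By $Z$ we denote a standard normal variable independent of $u$.

\begin{theorem}[Consistency and asymptotic mixed normality]\label{thm:clt}
Let \emph{(i)--(iii)} and \eqref{eq:S} hold. Then $\widetilde\theta_n-\theta=O_\bP(\cI_n^{-1/2})$ for every $\theta\in\Theta$, and $(\zeta_n,\Gamma_n)\to(\Gamma^{1/2}Z,\Gamma)$ stably in law. If $\theta$ is an interior point of $\Theta$, then
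\begin{equation}\label{eq:clt}
\cI_n^{1/2}(\widetilde\theta_n-\theta)=\zeta_n/\Gamma_n+o_\bP(1)\longrightarrow\Gamma^{-1/2}Z\quad\text{stably in law}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1.} By \eqref{eq:rows}, the pairs $(i,j)$ that do not lie in a common block contribute at most $C(J+J\delta\,\cI_n)=o(\cI_n)$ to $\cI_n$. Therefore the i.i.d.\ variables $\xi_b=\xi_b(\bar K_\theta,B)$ have variance
\[
\frac{\delta^2}2\sum_{i,j\in U_b}\bar K^2_{\theta,ij}\sim\frac{\cI_n}J .
\]
It follows that $\Gamma_n\to\Gamma$. The variables $\cI_n^{-1/2}\xi_b/Y(s_b)$ are martingale differences, and the sum of their conditional variances up to time $t$ tends to $T^{-1}\int_0^tY^{-2}$. By hypercontractivity, their fourth moments sum to $O(1/J)$. Being double integrals against $B$, they are conditionally orthogonal to the increments of $B$, and to those of every bounded martingale orthogonal to $B$. These are the hypotheses of the stable central limit theorem \cite[Theorem 2.2.15]{JP12}. Thus $\cI_n^{-1/2}\Xi_n(\bar K_\theta)\to\Gamma^{1/2}Z$ stably, and by Proposition~\ref{prop:exp} the same holds for $\zeta_n$.

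\emph{Step 2.} Since $\partial_\theta V_{ij}=4\delta^2\bar K_{\theta,ij}$, for every $x\in\Theta$,
\begin{equation}\label{eq:lin}
\Psi_n(\bar K_x,x)=\Psi_n(\bar K_x,\theta)-\cI_n\int_\theta^x\Gamma_n(x,y)\,dy .
\end{equation}
By linearity of $\Psi_n$ in $\kappa$, and Proposition~\ref{prop:exp} applied to $\kappa=\partial_x\bar K_x$, for every $a>0$,
\begin{equation}\label{eq:equi}
\bE_\theta\sup_{|x-\theta|\le a}|\Psi_n(\bar K_x,\theta)-\Psi_n(\bar K_\theta,\theta)|\le Ca\,\cI_n^{1/2}.
\end{equation}
At the minimizer $x=\widetilde\theta_n$ we have $(x-\theta)\Psi_n(\bar K_x,x)\ge0$. As $K_x$ is nonnegative and nonincreasing in $x$, \eqref{eq:lin} gives
\[
|\widetilde\theta_n-\theta|\,\cI_n\Gamma_n(\theta_+,\theta_+)\le\sup_{x\in\Theta}|\Psi_n(\bar K_x,\theta)|=O_\bP(\cI_n^{1/2}).
\]
As in Step 1, $\cI_n\Gamma_n(\theta_+,\theta_+)\sim\cI_n(\theta_+)\Gamma$, and the rate follows from Lemma~\ref{lem:ker}. If $\theta$ is interior, then with probability tending to one the left side of \eqref{eq:lin} vanishes at $x=\widetilde\theta_n$. Also,
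\[
|\Gamma_n(x,y)-\Gamma_n|\le C(|x-\theta|+|y-\theta|)\,J^{-1}\sum_bY^{-2}(s_b).
\]
Together with \eqref{eq:equi}, this proves \eqref{eq:clt}.
\end{proof}

\subsection{Singularity and Equivalence of the Laws of the Energy}

Let $P_\vartheta$ be the law of $Y$ on $C[0,T]$ under $\bP_\vartheta$.

\begin{theorem}[Dichotomy]\label{thm:dich}
Let \emph{(i)--(iii)} hold, and let $\theta\ne\theta'$ belong to $\Theta$. If \eqref{eq:S} holds, then $P_\theta$ and $P_{\theta'}$ are mutually singular. If \eqref{eq:S} fails, then they are equivalent.
\end{theorem}

\begin{proof}
Under \eqref{eq:S}, a subsequence of $\widetilde\theta_n$ converges to $\theta$ a.s.\ under $P_\theta$, and to $\theta'$ a.s.\ under $P_{\theta'}$. This proves singularity.

Suppose now that \eqref{eq:S} fails, so that $\int_0^\infty\tau^2<\infty$. By the Cauchy--Schwarz inequality,
\[
\sum_kp_k\log(2+\mu_k)=\tau(0)\log2+\int_0^\infty\frac{\tau(x)}{2+x}\,dx<\infty .
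\]
Fix $m$, $c$ and a weight $\Lambda$. For $N\ge m$, let $\vartheta^N_k=\theta$ if $k\le N$, and $\vartheta^N_k=\theta'$ if $k>N$. Move the parameters of the modes in $F=\{N+1,\dots,N'\}$ from $\theta$ to $\theta'$, and integrate the estimate of Proposition~\ref{prop:key}. By It\^o's isometry and \eqref{eq:trace}, for $|G|\le1$ the change in $\bE^\circ[\Lambda G(Y)]$ is at most
\[
C\Big(\sum_{k,l>N}p_kp_l(\mu_k\wedge\mu_l)\Big)^{1/2}+C\sum_{k>N}p_k\log(2+\mu_k)+C\Big(\sum_{k>N}p_k\Big)^{1/2}.
\]
This bound does not depend on $N'$ or $G$, and it tends to zero as $N\to\infty$. For continuous cylinder functions $G$ we may let $N'\to\infty$, and such functions determine the total variation norm. Hence
\[
\lim_{N\to\infty}\ \sup_{|G|\le1}\big|\bE^\circ_{\vartheta^N}[\Lambda G(Y)]-\bE^\circ_\theta[\Lambda G(Y)]\big|=0 .
\]
The true law of $r$ is the same under $\bP_\theta$ and under every $\bP_{\vartheta^N}$. So (A) yields $\|P_{\vartheta^N}-P_\theta\|_{TV}\to0$. On the other hand, $\vartheta^N$ and $\theta'$ differ in finitely many modes, so $P_{\vartheta^N}$ is equivalent to $P_{\theta'}$ by Girsanov's theorem. Every $P_{\theta'}$-null set is therefore $P_\theta$-null. Exchanging $\theta$ and $\theta'$ completes the proof.
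\end{proof}

\subsection{The Efficiency of TFE}

Let $P^n_\theta$ be the law of $(Y(t_0),\dots,Y(t_n))$, and let $\theta_h:=\theta+h\,\cI_n^{-1/2}$. Likelihood ratios refer to absolutely continuous parts.

\begin{theorem}[LAMN and efficiency]\label{thm:lamn}
Let \emph{(i)--(iii)} and \eqref{eq:S} hold, and let $\theta$ be an interior point of $\Theta$. For every $h\in\bR$, under $P^n_\theta$,
\begin{equation}\label{eq:lamn}
\log\frac{dP^n_{\theta_h}}{dP^n_\theta}=h\zeta_n-\frac{h^2}2\Gamma_n+o_\bP(1).
\end{equation}
Consequently, for all estimators $\widehat\theta_n$ based on the sample, and every bounded, continuous, nondecreasing $\ell:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{eq:minimax}
\lim_{a\to\infty}\liminf_{n\to\infty}\sup_{|h|\le a}\bE_{\theta_h}\ell\big(\cI_n^{1/2}|\widehat\theta_n-\theta_h|\big)\ge\bE_\theta\,\ell\big(\Gamma^{-1/2}|Z|\big).
\end{equation}
For every $h$, the risk of the TFE under $\theta_h$ converges to the right side of \eqref{eq:minimax}.
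\end{theorem}

\begin{proof}
\emph{Step 1.} Fix $m$. For $v$ between $0$ and $h$, let $\vartheta^v_k=\theta$ if $k\le m$, and $\vartheta^v_k=\theta_v$ if $k>m$. Write $\bE_v=\bE_{\vartheta^v}$. As in \eqref{eq:lin},
\[
\zeta_n=\cI_n^{-1/2}\Psi_n(\bar K_\theta,\vartheta^v)+\cI_n^{1/2}\int_\theta^{\theta_v}\Gamma_n'(\theta,y)\,dy ,
\]
where $\Gamma_n'$ is $\Gamma_n$ with the first $m$ modes removed from $K_y$. These modes form a bounded kernel, so by \eqref{eq:rows} their removal changes $\Gamma_n(\theta,y)$ by $O(1/\cI_n)$ in $L^1$. Proposition~\ref{prop:exp} now gives, uniformly in $v$,
\begin{equation}\label{eq:shift}
\bE_v\big|\zeta_n-v\Gamma_n-\cI_n^{-1/2}\Xi_n(\bar K_\theta)\big|\to0 .
\end{equation}

\emph{Step 2.} Fix $a>0$, and let $A_n\subset(0,\infty)^{n+1}$ be the open set $\{|\zeta_n|+\Gamma_n<a\}$. For $G\in C_c^\infty(A_n)$ with $|G|\le1$, put $G_v=G\exp(-v\zeta_n+v^2\Gamma_n/2)$. Both $G_v$ and $\partial_vG_v=-(\zeta_n-v\Gamma_n)G_v$ are bounded, uniformly in $n$, $v$ and $G$.

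In the auxiliary model, It\^o's isometry gives $\|\Xi^m_n(\kappa)\one_{\Omega_c}\|_2\le C\cI_n^{1/2}$ for $|\kappa|\le\bar K^*$. In particular, $\Xi^m_n(\bar K_{\theta_v}-\bar K_\theta)\one_{\Omega_c}$ is bounded in $L^2$. By Proposition~\ref{prop:disc}, for every weight $\Lambda$ and uniformly in $G$,
\[
\bE^\circ_{\theta_h}[\Lambda G_h]-\bE^\circ_\theta[\Lambda G]=\int_0^h\bE^\circ_{\theta_v}\Big[\Lambda G_v\big(\cI_n^{-1/2}\Xi^m_n(\bar K_\theta)-\zeta_n+v\Gamma_n\big)\Big]dv+o(1).
\]
The same $L^2$ bound allows us to replace $\Lambda$ by the function $\Lambda_1$ of (A). This turns $\bE^\circ_{\theta_v}[\Lambda\,\cdot\,]$ into $\bE_v[\one_{r\in E}\,\cdot\,]$. By Proposition~\ref{prop:exp} and \eqref{eq:shift},
\[
\limsup_{n\to\infty}\sup_G|\bE_hG_h-\bE_\theta G|\le C(\varepsilon+\varepsilon_m),
\]
where $C$ depends only on $a$ and $h$.

For fixed $m$, the total variation distance between the laws of $(u_1,\dots,u_m)$ on $[0,T]$ under $\theta$ and under $\theta_h$ tends to zero. So we may replace $\bE_h$ by $\bE_{\theta_h}$, and then let $\varepsilon\to0$ and $m\to\infty$. We conclude that
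\[
\big\|\one_{A_n}\big(P^n_{\theta_h}-e^{h\zeta_n-h^2\Gamma_n/2}P^n_\theta\big)\big\|_{TV}\to0 .
\]
Since $(\zeta_n,\Gamma_n)$ is tight and $a$ is arbitrary, \eqref{eq:lamn} follows.

\emph{Step 3.} Expansion \eqref{eq:lamn} and the convergence $(\zeta_n,\Gamma_n)\to(\Gamma^{1/2}Z,\Gamma)$ constitute the LAMN property. Inequality \eqref{eq:minimax} is the local asymptotic minimax theorem for LAMN families \cite{Jeg83}. By \eqref{eq:clt} and Le Cam's third lemma, $\cI_n^{1/2}(\widetilde\theta_n-\theta_h)$ has under $\theta_h$ the same limit law as for $h=0$.
\end{proof}

\subsection{Nonlinear Terms and Colored Noise}

\begin{corollary}\label{cor:nonlin}
Add to the right side of \eqref{eq:spde} a term $f(t,u)\,dt$, where $f$ is bounded, measurable and $H$-valued. Start the equation from any point of $H$ at a time $-T_0<0$. Theorems~\ref{thm:clt} and~\ref{thm:dich} remain true, with the same estimator, which uses neither $f$ nor the initial data.
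\end{corollary}

\begin{proof}
Girsanov's theorem removes $f$. By Kakutani's theorem and (iii), the law of $u(0)$ is then equivalent to the stationary one. So the law of $u$ on $[0,T]$ is equivalent to that of \eqref{eq:modes}. Singularity, equivalence, tightness and stable convergence are all preserved under an equivalent change of measure.
\end{proof}

Spatially colored noise, which is also allowed in \cite{CGH18}, behaves differently. In that case the energy obeys the same criterion as the full solution.

\begin{proposition}\label{prop:col}
Assume \emph{(i), (ii)} and $\mu_k\to\infty$, but let $W=\sum_kq_k^{1/2}h_kw_k$, with $0<q_k\to0$ and $\sum_kq_k/\mu_k<\infty$. Suppose that $(\nu_k,\rho_k)=(\nu_l,\rho_l)$ whenever $q_k=q_l$. For $\theta\ne\theta'$, the laws of the stationary energy are singular if $\sum_k\nu_k^2/\mu_k=\infty$, and equivalent otherwise.
\end{proposition}

\begin{proof}
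Let $Y_j=\sum_kq_k^ju_k^2$. As in \eqref{eq:varMD}, $Y_j$ is the sum of the martingale $2\sum_kq_k^{j+1/2}\int u_k\,dw_k$ and a process whose increments over a step $\delta$ have second moment at most $C\sum_kq_k^2\min(\delta^2,\delta/\mu_k)=o(\delta)$. Hence
\[
\sum_{0<t_i\le t}\Delta_iY\,\Delta_iY_j\to4\int_0^tY_{j+1}(s)\,ds\quad\text{in probability}.
\]
By induction, every $Y_j$ is a function of the path of $Y$, a.s.\ under both parameters. The numbers $Y_j(t)$ are the moments of the compactly supported measure with mass $u_k^2(t)$ at $q_k$. They therefore determine the energies $\sum_{k:\,q_k=q}u_k^2(t)$ of all eigenspaces of the noise. The likelihood ratio of each eigenspace is a function of its energy, so passing to these energies preserves the Hellinger affinities. By Kakutani's theorem, the laws of $Y$ are singular or equivalent together with those of $u$, and the criterion of \cite{HR95} (see also \cite{Lot09}) applies.
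\end{proof}

Proposition~\ref{prop:col} gives no rate of convergence, and the optimal rate for colored noise remains open.

\section{Examples}\label{sec:ex}

Let $H$ be the $L^2$ space of a smooth bounded domain in $\bR^d$, and let $\Delta$ be the Dirichlet Laplacian. The $k$-th eigenvalue of $-\Delta$ is of order $k^{2/d}$.

\begin{example}
Consider the stochastic heat equation $du=\theta u_{xx}\,dt+dW$ on $(0,\pi)$. Here $\nu_k=k^2$, and
\[
K_\theta(t)\sim\frac{\sqrt\pi}{4(2\theta)^{3/2}}|t|^{-1/2}\quad(t\to0),\qquad\cI_n\sim\frac{\pi T}{128\,\theta^3}\log n .
\]
Thus the energy on an arbitrarily short interval determines $\theta$. The sequence $R_n$ is bounded, so any $J_n\to\infty$ with $J_n=o(\log n)$ may be used, and
\[
\sqrt{\log n}\,(\widetilde\theta_n-\theta)\longrightarrow\Big(\frac{128\,\theta^3}{\pi\int_0^TY^{-2}(t)\,dt}\Big)^{1/2}Z .
\]
By Theorem~\ref{thm:lamn}, neither the rate nor the variance can be improved.
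\end{example}

\begin{example}
Let $\cA_0=0$ and $\cA_1=(-\Delta)^\gamma$, where $2\gamma>d$ so that (iii) holds. Then $\tau(x)\asymp x^{d/(2\gamma)-1}$, and the energy identifies $\theta$ if and only if $\gamma\le d$. The optimal rate is $n^{-(d-\gamma)/(2\gamma)}$ for $\gamma<d$, and $(\log n)^{-1/2}$ for $\gamma=d$. For $du+\theta\Delta^2u\,dt=dW$, consistent estimation is thus impossible when $d=1$, the rate is logarithmic when $d=2$, and it is $n^{-1/4}$ when $d=3$. The full solution identifies $\theta$ in all three cases.
\end{example}

\begin{example}
Let $\cA_0=(-\Delta)^\gamma$ and $\cA_1=(-\Delta)^{\gamma_1}$, with $0\le\gamma_1\le\gamma$ and $2\gamma>d$. Then $\tau(x)\asymp x^{(2\gamma_1-4\gamma+d)/(2\gamma)}$. The energy identifies $\theta$ if and only if $2\gamma_1\ge3\gamma-d$, whereas the full solution does so if and only if $2\gamma_1\ge\gamma-d/2$.
\end{example}

\section{Appendix}

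\noindent\emph{Proof of Lemma~\ref{lem:ker}.}
The pointwise bounds follow from (ii) and from $xe^{-x}\le1$, $x^2e^{-x}\le1$ for $x\ge0$. Let $e_\mu(t)=\mu e^{-\mu|t|}$. Then $K^*=\sum_kp_ke_{\mu_k}$ and $L_\vartheta\le\sum_k\mu_k^{-1}e_{\mu_k}$. Moreover,
\[
\int_\bR e_\mu=\delta\sum_j\bar e_{\mu,0j}=2,\qquad e_\mu\le\mu,\qquad\bar e_{\mu,ij}\le\mu\wedge(2/\delta).
\]
In a product of two or three such kernels, bound the one with the smallest $\mu$ by its supremum, and sum or integrate the others. Then use
\[
\sum_{k,l}p_kp_l\min(\mu_k,\mu_l,x)=\int_0^x\tau^2,\qquad\sum_{k,l,j}\frac{p_kp_l}{\mu_j}\min(\mu_k,\mu_l,\mu_j,x)=\int_0^x\tau^2\tau_0 ,
\]
and the monotonicity of $\tau$ and $\tau_0$. This gives \eqref{eq:trace} and the first two bounds in \eqref{eq:rows}, and hence $\cI_n\le C\int_0^n\tau^2$. Since $|t|K^*(t)\le C$ and $\int K^*\le C$, we have $|j|\delta\bar K^*_{0j}\le C$. This gives the third bound in \eqref{eq:rows}.

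For the lower bound, keep only the modes with $\mu_k>1/(l\delta)$. For $l\ge1$ we get
\[
\delta\sum_{|j|\le l}\bar K_{\theta,0j}\ge\int_{|t|\le l\delta}K_\theta(t)\,dt\ge C^{-1}\tau\big(1/(l\delta)\big).
\]
By the discrete Hardy inequality, for $n\ge4$,
\[
\cI_n(\theta)\ge\frac{T\delta}4\sum_{|j|\le n/2}\bar K^2_{\theta,0j}\ge C^{-1}\sum_{1\le l\le n/2}\frac{\tau^2(1/(l\delta))}{l^2\delta}\ge C^{-1}\int_{3/T}^{n/T}\tau^2 .
\]
Finally, by Jensen's inequality and \eqref{eq:trace},
\[
\frac2T\,\cI_n(\theta_-)\le\int_\bR K^2_{\theta_-}=\frac12\sum_{k,l}\frac{\nu_k\nu_l}{(\mu_k+\mu_l)^3}\le2\int_0^\infty\tau^2 .
\]
The remaining assertions follow.\hfill$\Box$

\bigskip
\noindent\emph{Proof of Proposition~\ref{prop:exp}.}
The first bound follows from It\^o's isometry, \eqref{eq:mom} and \eqref{eq:rows}.

\emph{Step 1: the expansion of $\Psi_n$.} Let $\phi_i$ be the indicator of $(t_{i-1},t_i]$. Write $\Delta_iY=M_i+D_i$, with $M_i=M(\phi_i)$ and $D_i=D(\phi_i)$, and let $M$ also denote the martingale $2\int\sqrt Y\,dB$. With all sums taken over $U_b$, It\^o's formula gives
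\begin{gather*}
\sum_{i,j}\kappa_{ij}\big(\Delta_iY\Delta_jY-V_{ij}(\vartheta)\big)=2\xi_b(\kappa,M)+Q_b,\\
Q_b=4\kappa_{00}\sum_i\int_{t_{i-1}}^{t_i}\big(Y(t)-Y(t_{i-1})\big)dt+\sum_{i,j}\kappa_{ij}\big(2M_iD_j+D_iD_j+2\delta^2\bar L_{\vartheta,ij}\big).
\end{gather*}
The left side is centered, and hence so is $Q_b$. The first term of $Q_b$ equals $4\kappa_{00}\int_{U_b}\phi\,dY$ with $|\phi|\le\delta$. Since $|\kappa_{00}|\le C/\delta$, its variance is at most $C|U_b|$ by \eqref{eq:varMD}.

It remains to bound the variance of $\sum_{i,j}\kappa_{ij}N_iD_j$ for $N=M$ and $N=D$. The variables $M_i$ and $D_i$ are double Wiener integrals, and their kernels, viewed as operators, are block diagonal over the modes. For a mode of rate $\mu$, let $S$ be the convolution with $e^{-\mu t}\one_{t>0}$ on $L^2(\bR)$. The corresponding blocks are $\phi_iS+S^*\phi_i$ for $M_i$, and $-2\mu S^*\phi_iS$ for $D_i$. By the product formula \cite[Proposition 1.1.3]{Nua06}, the centered sum has one component in the fourth chaos and one in the second.

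Let $\Sigma_N$ be the covariance matrix of $(N_i)_{i\in U_b}$. Symmetrization does not increase the norm of a kernel, so the fourth-chaos component has variance at most $6\tr(\Sigma_N\kappa\Sigma_D\kappa)$. By \eqref{eq:varMD}, $\Sigma_N\le C\delta\,\mathrm{Id}$ and $\Sigma_D=2\delta^2\bar L_\vartheta$. By \eqref{eq:trace}, these variances sum over $b$ to at most $CR_n$.

The kernel of the second-chaos component is, up to symmetrization and a factor $4$, the $\kappa$-weighted sum of the products of the above operators. Let $\kappa\circ A$ denote the operator whose kernel is the pointwise product of $\kappa\one_{U_b\times U_b}$ and the kernel of $A$. For $N=M$ and $N=D$, the blocks are respectively
\[
-2\mu\big[(\kappa\circ SS^*)S+S^*(\kappa\circ S^*)S\big]\qquad\text{and}\qquad4\mu^2S^*(\kappa\circ SS^*)S .
\]
The kernels of $SS^*$ and $S^*$ are bounded by $1/(2\mu)$ and $1$. By Schur's test and \eqref{eq:rows}, $\|\kappa\circ SS^*\|\le C/\mu$ and $\|\kappa\circ S^*\|\le C$. Also, $\|S\|\le1/\mu$ and $\|\one_{U_b}S\|^2_{HS}=|U_b|/(2\mu)$. Each block therefore has squared Hilbert--Schmidt norm at most $C|U_b|/\mu$, which is summable over the modes by (iii). Altogether $\sum_b\bE Q_b^2\le C(1+R_n)$, and by \eqref{eq:J},
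\[
\bE\sum_bY^{-2}(s_b)|Q_b|\le C\sqrt{J(1+R_n)}=o(\cI_n^{1/2}).
\]
Next, by the Burkholder--Davis--Gundy inequality and \eqref{eq:mom},
\[
\|\xi_b(\kappa,M)-4Y(s_b)\xi_b(\kappa,B)\|_4\le CJ^{-1/2}(\cI_n/J)^{1/2}.
\]
Multiplied by $Y^{-2}(s_b)$, these errors are martingale differences. Their sum is thus $O((\cI_n/J)^{1/2})$ in $L^2$. This proves the second assertion.

\emph{Step 2: the comparison with $r$.} For large $m$, the drift in \eqref{eq:r} satisfies $\|\beta_t\|_8\le C_m$ and $\|\beta_t-\beta_s\|_8\le C_m|t-s|^{1/2}$. Expand $\xi_b(\kappa,r)-\xi_b(\kappa,B^m)$. By the first bound in \eqref{eq:rows}, the two terms whose inner integrator is $\beta_s\,ds$ are $O(J^{-1/2})$ in $L^2$. The third term is $\int_{U_b}\beta_t\int_{s_b}^t\kappa\,dB^m_s\,dt$. Replacing $\beta_t$ by $\beta_{s_b}$ in it costs $O(J^{-3/2}\cI_n^{1/2})$, and what remains is $O(J^{-1/2})$ by the stochastic Fubini theorem. So $r$ can be replaced by $B^m$ in every $\xi_b$, at a total cost in $L^1$ of
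\[
O\big(J^{1/2}+(\cI_n/J)^{1/2}\big)=o(\cI_n^{1/2}).
\]
Finally, $d\langle B-B^m\rangle=2(1-r/\sqrt Y)\,dt$. As $m\to\infty$, both $1-r/\sqrt Y$ and $r^{-2}-Y^{-1}$ tend to zero in every $L^p$, uniformly in $\vartheta$. By the Burkholder--Davis--Gundy inequality, the martingale differences $r^{-2}(s_b)\xi_b(\kappa,B^m)-Y^{-1}(s_b)\xi_b(\kappa,B)$ have $L^2$ norm at most $\varepsilon_m(\cI_n/J)^{1/2}$, with $\varepsilon_m\to0$. Summing their variances completes the proof.\hfill$\Box$

\bigskip
\noindent\emph{Proof of Proposition~\ref{prop:key}.}
Consider one mode $u=u_k$, with rate $\mu=\mu_k(\vartheta_k)\ge1$ and noise $w=w_k$, and condition on all the other modes. Write $\bE$ for $\bE^\circ_\vartheta$, and $G$ for $G(Y)$. Note that $G$ depends on $(u,r)$ only through $u^2+r^2$. Integrals without limits are over $[-T,2T]$. We write $N\equiv N'$ if
\[
\big|\bE[\Lambda G\,(N-N')]\big|\le C\mu^{-2}\log(2+\mu).
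\]
Let $\alpha_t=\chi(t)\psi(r_t)$, extended by zero to $t<-T$. We will use the standard bounds $\|u_t\|_p\le C_p\mu^{-1/2}$ and $\bE\sup_{[-T,2T]}u^2\le C\mu^{-1}\log(2+\mu)$.

\emph{Step 1: the score.} The score for $\mu$ of the path $u|_{[0,T]}$ is $(2\mu)^{-1}-u_0^2-\int_0^Tu\,dw$. Projecting in the second chaos, we find
\[
\bE\Big[\int_{-T}^0\chi u\,dw\,\Big|\,u_0\Big]=\Big(u_0^2-\frac1{2\mu}\Big)\,2\mu\int_{-T}^0\chi(t)e^{2\mu t}\,dt=\Big(u_0^2-\frac1{2\mu}\Big)\big(1+O(e^{-2\mu\eta})\big).
\]
The integral of $\chi u\,dw$ over $[T,2T]$ has conditional mean zero given $u|_{[0,T]}$. Thus
\begin{equation}\label{eq:score}
\partial_\mu\bE[\Lambda G]=-\bE\Big[\Lambda G\int\chi u\,dw\Big]+O(e^{-2\mu\eta}).
\end{equation}

\emph{Step 2: rotations.} Let $z$ be adapted to $(u,r)$, with $\bE\int z^4\,dt<\infty$, and put $a_t=\int_{-T}^te^{-\mu(t-s)}z_s\psi(r_s)\,ds$. We claim that
\begin{equation}\label{eq:rot}
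\Big|\bE\Big[\Lambda G\Big(\int z\,dw+\int u\,\big(2\mu a-z\psi(r)\big)\,dr\Big)\Big]\Big|\le\operatorname{Lip}(\Lambda)\,\bE\sup_t|a_tu_t| .
\end{equation}
By truncation we may assume that $z$ is bounded. The process $x=(u,r)$ solves $dx=\mathsf b(x)\,dt+dN$, where $\mathsf b(u,r)=(-\mu u,0)$ and $N=(w,r)$. Let $\mathsf J(u,r)=(r,-u)$, $O_t=\exp(\epsilon a_t\mathsf J)$ and $x^\epsilon=(u^\epsilon,r^\epsilon)=Ox$. Then $x^\epsilon_{-T}=x_{-T}$, and
\[
dx^\epsilon=\mathsf b(x^\epsilon)\,dt+O\,(dN+\gamma^\epsilon dt),\qquad\gamma^\epsilon=\mathsf b(x)-O^{-1}\mathsf b(Ox)+\epsilon\dot a\,\mathsf Jx .
\]
Here $|\gamma^\epsilon|$ is at most a constant times $|\epsilon||x|$. Hence, for small $\epsilon$, Novikov's condition holds for
\[
\mathcal E^\epsilon=\exp\Big(-\int\gamma^\epsilon\cdot dN-\frac12\int|\gamma^\epsilon|^2dt\Big),
\]
and $\mathcal E^\epsilon$ is differentiable in $L^2$ at $\epsilon=0$. Under the measure with density $\mathcal E^\epsilon$, the process $\int O\,(dN+\gamma^\epsilon dt)$ is a Brownian motion, so $x^\epsilon$ has the original law of $x$. The rotation does not change $u^2+r^2$. Therefore
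\[
\bE[\mathcal E^\epsilon\Lambda(r^\epsilon)G]=\bE[\Lambda(r)G].
\]
We differentiate this identity at $\epsilon=0$. There $\partial_\epsilon r^\epsilon=-au$, and
\[
\partial_\epsilon\gamma^\epsilon=\big(r(\dot a+\mu a),\ u(\mu a-\dot a)\big)=\big(z\,r\psi(r),\ u(2\mu a-z\psi(r))\big).
\]
Since $r\psi(r)=1$ on $\Omega_c$, the local property of the It\^o integral gives \eqref{eq:rot}.

There is also a backward version of \eqref{eq:rot}. The process $u$ is reversible, so there is a backward Brownian motion $\widetilde w$ such that
\begin{equation}\label{eq:back}
u_s=e^{-\mu(t-s)}u_t+\int_s^te^{-\mu(q-s)}\,\db\widetilde w_q,\qquad s\le t.
\end{equation}
Here $\db$ denotes the backward It\^o integral, the limit of sums with right endpoints. The process $r$ modulo $2/c$ is a stationary Brownian motion on a circle. So the time reversal of $r$, shifted by a multiple of $2/c$ so as to start in $[0,2/c)$, has the law of $r$. This shift does not affect $\psi(r)$, and it is zero if either of the two paths lies in $\Omega_c$. Time reversal changes the sign of $dr$. Hence, for $z$ backward adapted to $(u,r\bmod 2/c)$ and $\widetilde a_s=\int_s^{2T}e^{-\mu(q-s)}z_q\psi(r_q)\,dq$,
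\begin{equation}\label{eq:rotb}
\Big|\bE\Big[\Lambda G\Big(\int z\,\db\widetilde w-\int u\,\big(2\mu\widetilde a-z\psi(r)\big)\,\db r\Big)\Big]\Big|\le\operatorname{Lip}(\Lambda)\,\bE\sup_t|\widetilde a_tu_t| .
\end{equation}

\emph{Step 3: the forward rotation.} Apply \eqref{eq:rot} with $z=\chi u$. In this case $\sup|au|\le C\mu^{-1}\sup u^2$, and so
\[
-\int\chi u\,dw\equiv\int u_t\Big(2\mu\int_{-\infty}^te^{-\mu(t-s)}u_s\alpha_s\,ds-u_t\alpha_t\Big)dr_t=N_1+N_2 ,
\]
where
\begin{align*}
N_1&=\int2\mu u_t\int_{-\infty}^te^{-\mu(t-s)}u_s(\alpha_s-\alpha_t)\,ds\,dr_t,\\
N_2&=\int\alpha_tu_t\Big(2\mu\int_{-\infty}^te^{-\mu(t-s)}u_s\,ds-u_t\Big)dr_t .
\end{align*}
Since $\|\alpha_s-\alpha_t\|_p\le C_p|t-s|^{1/2}$, we have $\|N_1\|_2\le C\mu^{-3/2}$.

\emph{Step 4: the backward rotation.} By \eqref{eq:back}, the bracket in $N_2$ equals $\int_{-\infty}^te^{-\mu(t-q)}\db\widetilde w_q$. Therefore
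\[
N_2=\int_{-\infty}^{2T}z_q\,\db\widetilde w_q,\qquad z_q:=\int_{q\vee(-T)}^{2T}e^{-\mu(t-q)}\alpha_tu_t\,dr_t .
\]
Indeed, the exchange of integrals is exact for the left-point Riemann sums in $t$, because $\alpha_tu_t(r_{t'}-r_t)$ is measurable at backward time $t$ whenever $t'>t$. Both sides then converge in $L^2$.

The process $z$ is backward adapted, and $\|z_q\|_p\le C_p/\mu$. As $\alpha$ vanishes before $-T/2$, the part of the integral with $q<-T$ is $O(e^{-\mu T/2})$ in $L^2$. By the Cauchy--Schwarz inequality, $\|\sup|\widetilde a|\|_2\le C\mu^{-3/2}$. So \eqref{eq:rotb} gives
\[
N_2\equiv N_3:=\int u_s\big(2\mu\widetilde a_s-z_s\psi(r_s)\big)\,\db r_s,\qquad\|N_3\|_2\le C\mu^{-3/2}.
\]

\emph{Step 5: averaging over $u$.} We compute the conditional means of $N_1$ and $N_3$ given $r$. We use the independence of $u$ and $r$, and $\bE u_su_t=e^{-\mu|t-s|}/(2\mu)$. In this step, $O(\cdot)$ refers to the $L^2$ norm. First,
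\[
\bE[N_1|r]=\int\!\int_{-\infty}^te^{-2\mu(t-s)}(\alpha_s-\alpha_t)\,ds\,dr_t=-\frac1{2\mu}\int\!\int_{-T}^te^{-2\mu(t-s)}\,d\alpha_s\,dr_t .
\]
The process $\alpha$ has bounded drift and martingale part $\int\chi\psi'(r)\,dr$. Also, $-\psi'=\psi^2$ on $[c,1/c]$. So, on $\Omega_c$,
\begin{equation}\label{eq:N1}
\bE[N_1|r]=X(f_1)+O(\mu^{-2}),\qquad f_1(t)=\frac{e^{-2\mu t}}{2\mu}.
\end{equation}
Next, let $y_q=\int_q^{2T}e^{-2\mu(t-q)}\alpha_t\,dr_t$, so that $\|y_q\|_p\le C_p\mu^{-1/2}$. For $q\ge s$ we have $\bE[u_sz_q|r]=e^{-\mu(q-s)}y_q/(2\mu)$. Thus the integrand of $N_3$ has conditional mean
\[
\int_s^{2T}e^{-2\mu(q-s)}y_q\psi(r_q)\,dq-\frac{y_s\psi(r_s)}{2\mu}.
\]
Replace $\psi(r_q)$ by $\psi(r_s)$, exchange the integrals, and then replace $\alpha_t$ by $\alpha_s$. Each replacement costs $O(\mu^{-2})$. The result is
\[
g_s\int_s^{2T}f_2(t-s)\,dr_t,\qquad f_2(t)=\Big(t-\frac1{2\mu}\Big)e^{-2\mu t}.
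\]
Exchanging the forward and backward integrals through Riemann sums, as in Step 4, we obtain
\begin{equation}\label{eq:N3}
\bE[N_3|r]=\int\!\int_{-T}^tf_2(t-s)g_s\,\db r_s\,dr_t+O(\mu^{-2})=X(f_2)+O(\mu^{-2}).
\end{equation}
The last equality holds because the inner backward and forward integrals differ by $\int_{-T}^tf_2(t-s)\,d\langle g,r\rangle_s$, which is bounded by $C\int_0^\infty|f_2|\le C\mu^{-2}$.

\emph{Step 6: summation over the modes.} We have $f_1(t)+f_2(t)=te^{-2\mu t}$ and $\partial_{\vartheta_k}=\nu_k\partial_\mu$. Combining \eqref{eq:score}, Steps 3 and 4, \eqref{eq:N1} and \eqref{eq:N3}, we get
\[
\partial_{\vartheta_k}\bE[\Lambda G]=\bE\big[\Lambda G\,\big(X(K_\vartheta^{\{k\}})+\nu_k\widetilde N_k\big)\big]+O\big(p_k\log(2+\mu_k)\big),
\]
where $\widetilde N_k=N_1+N_3-\bE[N_1+N_3|r]$ is a function of $(r,u_k)$. Given $r$, the variables $\widetilde N_k$ are independent and centered. Hence
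\[
\Big\|\sum_{k\in F}\nu_k\widetilde N_k\Big\|_2^2\le C\sum_{k\in F}\nu_k^2\mu_k^{-3}\le C\sum_{k\in F}p_k ,
\]
and the proof is complete.\hfill$\Box$

\bigskip
\noindent\emph{Proof of Proposition~\ref{prop:disc}.}
Write $K=K_{\theta'}$ and $\bE=\bE^\circ_{\theta'}$. Under the coupling \eqref{eq:modes}, $\|\partial_{\theta'}u_k^2(t)\|_2\le Cp_k$. So the derivative of $\bE[\Lambda G]$ is the sum of the contributions of the modes $k>m$. Split these modes into $F=\{\mu_k\le n^{3/2}\}$ and $F'=\{\mu_k>n^{3/2}\}$.

Put $r_i=r(t_i)$ for $-n\le i\le2n$. Let $X'$ be defined as $X$, with $g$ frozen at the left endpoint of each grid interval. We apply $X'$ also to step kernels $\kappa(s,t)$.

\emph{Step 1: the modes in $F$.} Since $\tau$ is nonincreasing, the error in Proposition~\ref{prop:key} is at most
\[
C+C\int_1^{n^{3/2}}\frac{\tau(x)}x\,dx\le C+C\int_1^n\frac{\tau(x)}x\,dx\le C_a+C(\cI_n/a)^{1/2}
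\]
for every $a>1$. It is therefore $o(\cI_n^{1/2})$. By \eqref{eq:trace},
\[
\int(K^F)^2\le2\int_0^{n^{3/2}}\tau^2\le Cn^{1/2}\cI_n .
\]
So replacing $X$ by $X'$ costs $O(n^{-1/4}\cI_n^{1/2})$. Evaluating $\Lambda$ at the linear interpolation of $(r_i)$, instead of at $r$, costs $O(n^{-1/4}(\log n)^{1/2}\cI_n^{1/2})$. After these changes, $\Lambda G$ depends on $r$ only through $(r_i)$, and $\bE[X'(K^F)|(r_i)]=X'(\bar K^F)$. Restoring $\Lambda$, we find that the modes in $F$ contribute $\bE[\Lambda G\,X'(\bar K^F)]+o(\cI_n^{1/2})$.

\emph{Step 2: the modes in $F'$.} Let $x_i=\partial_{\theta'}\sum_{k\in F'}u_k^2(t_i)$. These variables are independent of $r$, and
\[
\bE x_i=-\pi_n,\quad\text{where }\pi_n:=\int_\bR K^{F'}\le C,\qquad\Var x_i\le C\sum_{k\in F'}p_k^2\le Cn^{-3/2}\tau(n).
\]
In particular, $\bE\max_i|x_i|\le C$. Put $\alpha_i=\chi(t_i)\psi(r_i)$ and $\alpha_i'=\chi(t_i)\psi'(r_i)$. As $\partial Y(t_i)/\partial r_i=2r_i$, the contribution of $F'$ is $\frac12\bE[\Lambda\sum_ix_i\alpha_i\,\partial_{r_i}G]$.

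Integrate by parts in the variables $r_i$, keeping fixed the Brownian bridges between grid points. There are no boundary terms, since $\alpha_{-n}=\alpha_{2n}=0$. The derivative that falls on the Lipschitz function $\Lambda$ contributes $O(\bE\max_i|x_i|)$. We obtain $\bE[\Lambda G\,\mathcal D(x)]+O(1)$, where
\[
\mathcal D(x)=\frac12\sum_{i=-n+1}^{2n}\Big(\frac{(x_i\alpha_i-x_{i-1}\alpha_{i-1})\,\Delta_ir}\delta-x_i\alpha_i'\Big).
\]
Given $x$, the summands are martingale differences, by Gaussian integration by parts. Therefore
\[
\|\mathcal D(x-\bE x)\|_2\le Cn(\Var x_0)^{1/2}\le C\big(n\tau^2(n)\big)^{1/4}\le C\cI_n^{1/4}.
\]
To treat $\mathcal D(\bE x)$, note that $(\alpha_i-\alpha_{i-1})\Delta_ir/\delta-\alpha_i'$ differs from $\alpha'_{i-1}((\Delta_ir)^2/\delta-1)$ by a martingale difference that is $O(\delta^{1/2})$ in $L^2$. So on $\Omega_c$, up to $O(1)$ in $L^2$,
\[
\mathcal D(\bE x)=\frac{\pi_n}{2\delta}\sum_ig_{t_{i-1}}\big((\Delta_ir)^2-\delta\big)=X'\big(\pi_n\delta^{-1}\one_{i=j}\big).
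\]
Moreover,
\[
\delta\sum_j\big|\bar K^{F'}_{0j}-\pi_n\delta^{-1}\one_{j=0}\big|\le\frac2\delta\int|t|K^{F'}(t)\,dt\le Cn\sum_{k\in F'}\frac{p_k}{\mu_k}\le Cn^{-1/2}.
\]
Hence the two kernels differ by $O(1)$ in $L^2([-T,2T]^2)$. The modes in $F'$ thus contribute $\bE[\Lambda G\,X'(\bar K^{F'})]+o(\cI_n^{1/2})$.

\emph{Step 3: reduction to blocks.} Adding the first $m$ modes to the kernel costs $O(1)$. We have shown that the derivative equals $\bE[\Lambda G\,X'(\bar K)]+o(\cI_n^{1/2})$. We now apply It\^o's isometry and \eqref{eq:rows} to $X'(\bar K)$. The part with $s$ outside all blocks has variance at most $C(\eta+J\delta)\cI_n$, with $C$ independent of $\eta$. The part with $s$ in a block and $t$ beyond that block has variance at most $CJ$. In the remaining part, freezing $g$ at $s_b$ creates an error of variance at most $C\cI_n/J$. What is left equals $\Xi^m_n(\bar K)$ on $\Omega_c$. The statement does not involve $\eta$, so we conclude by letting $n\to\infty$ and then $\eta\to0$.\hfill$\Box$

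\end{document}
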